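# A Staircase of Minimax Rates for Generative Transfer with Unknown Hölder Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost transfer for Entropic Optimal Transport (EOT), one observes $n$ pairs from an optimal coupling with an unknown cost. The task is to generate pairs from the optimal coupling of two new marginals under the same cost. The existing guarantee, an $O(\delta)$ bound for path-wise tilting with step $\delta$, treats the tilting rates as known. We determine what any method can achieve from the $n$ pairs.

We work on $[0,1]^d$, with known positive continuous marginals and a reference log-density that is bounded and $s$-Hölder, $0<s\le1$. The answer depends on an *amplification index* $\Lambda\ge1$, computed from the conditional density ratios between target and reference. Suppose that the supremum of $\Lambda$ over an open class of references lies strictly between the integers $m-1$ and $m$. Then the minimax total variation error for generating $M$ independent target pairs has order

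$$\min\Big\{1,\ \sqrt M\,(M/n^m)^{s/((m-1)d)}\Big\}.$$

This holds up to constants for $\log^5n\le M\le n^{1-\eta}$, for any fixed $\eta\in(0,1)$, and up to logarithms for smaller $M$. The exponent is thus a step function of the size of the shift. For $d>2s$, the error vanishes if and only if $M=o(n^{2sm/(2s+(m-1)d)})$.

## 1 Introduction

An entropic optimal coupling determines its regularized cost up to a function of each variable separately. It therefore determines the optimal coupling for other marginals as well. Debouchage, Wang, Ren and Buet-Golfouse [1] turned this observation into a generative problem: given samples from a reference coupling $\pi'$, produce samples from the coupling $\pi^\star$ that has new marginals and the same hidden cost.

Their algorithm, TACO, tilts $\pi'$ along a path of marginals. For a bounded Lipschitz reference log-density and a regular path, they bound the total variation (TV) error by $C\delta$, where $\delta$ is the step size. The bound uses the exact tilting rates, which depend on the unknown $\pi'$. It leaves open how accurate a generated pair can be when the reference sample is finite, and how many independent pairs that sample can support.

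If the ratio $\pi^\star/\pi'$ were known, rejection sampling would return a constant fraction of the $n$ pairs as exact target samples. The size of the shift would affect only that fraction. With an unknown cost, we show that the size of the shift enters the *exponent*, and that it does so through an integer $m$. This integer is the number of nearly coincident reference pairs needed to make one target pair.

**Contributions.** All results concern known marginals and bounded $s$-Hölder reference log-densities on a cube, with $s\le1$.

- **Amplification index.** We identify the quantity $\Lambda$ that governs generative transfer (Section 4.1).
- **Lower bound.** We bound the error of every generator in any neighborhood of any reference with $\Lambda>m-1$ (Theorem 6.2).
- **Matching sampler.** A two-scale rejection sampler attains this bound whenever $\Lambda$ is uniformly below $m$ and $\log^5n\le M\le n^{1-\eta}$ (Theorem 6.3).
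- **Sharp threshold.** For $d>2s$ and non-integer $\sup\Lambda$, we find the exact order of the number of target pairs that can be generated (Corollary 6.4). For Lipschitz costs in dimension $d\ge3$, every change of marginals makes this number polynomially smaller than $n$.

## 2 Related Work

**Cost transfer and raking.** The problem and the Lipschitz model come from [1]. The map $\pi'\mapsto\pi^\star$ is the continuous form of raking [2]. Franguridi et al. [3] prove $n^{-1/2}$ rates for the raked density in parametric models. Peyré, Poon and Tron [4] study identifiability and stability of the cost itself. We know of no earlier minimax result for generating from the transferred coupling in a nonparametric model.

**Statistical EOT.** Most of this literature takes the cost as known and the marginals as unknown. Rates are then parametric at fixed regularization [5, 6], and Leung, Okada and Wong [7] obtain minimax rates jointly in the sample size and the regularization. Here the roles of cost and marginals are reversed.

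**Converting samples.** Our risk is a Le Cam deficiency [8]. The same criterion is used for sample amplification [9] and for reductions between models by rejection sampling [10]. Simulating a coin whose bias is a function of an unknown bias is the Bernoulli factory problem [11]. Huber [12] shows that multiplying a bias by a large factor requires proportionally many flips, which is a scalar relative of our obstruction.

**Techniques.** Random-sign perturbations, and cells smaller than the typical spacing of the data, are familiar from functional estimation [13, 14]. We also use Riesz products and Birkhoff's contraction theorem [15]. The new ingredients are the index $\Lambda$, the one-sided perturbations that detect it, and the sampler that matches it.

## 3 Preliminaries

### 3.1 Entropic Optimal Transport as Scaling

Let $\mathcal X=[0,1]^d$, and identify measures with their densities. Fix positive continuous probability densities $\mu',\nu'$ (reference) and $\mu,\nu$ (target) on $\mathcal X$. Put $f=\mu/\mu'$ and $g=\nu/\nu'$.

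If $P>0$ has bounded logarithm on $\mathcal X^2$, there is a unique coupling of $(\mu,\nu)$ of the form

$$\mathcal TP(x,y)=P(x,y)\,e^{\varphi(x)+\psi(y)}$$

with $\varphi,\psi$ bounded [16]. The marginal equations show that it is continuous when $P$ is. If $\pi'$ is the EOT plan of $(\mu',\nu')$, then $\pi^\star=\mathcal T\pi'$ is the plan of $(\mu,\nu)$ for the same cost and regularization $\varepsilon$.

### 3.2 Reference Classes

For $s\in(0,1]$, let $\|\cdot\|_s$ be the sum of the supremum norm and the $s$-Hölder seminorm. Define

$$\mathcal P_K=\{\pi'\in\Pi(\mu',\nu'):\ \|\log\pi'\|_s<K\}.$$

Each member is the EOT plan for the cost $-\varepsilon\log\pi'$. For $s=1$, this is the condition on the reference in [1, Assumption B.2]. We call $\mathcal C\subset\mathcal P_K$ *open* if it is relatively open for the distance $\|\log\pi_1-\log\pi_2\|_\infty$. In particular, $\mathcal P_K$ itself is open.

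## 4 Method: Transfer from Near-Collisions

### 4.1 Problem Setup and Amplification Index

A *generator* is a randomized map from $n$ pairs to $M$ pairs. It may depend on the four marginals and on the class $\mathcal C$. Write $\mathsf Q_{\pi'}$ for the law of its output when its input has law $(\pi')^{\otimes n}$. The minimax error is

$$\mathcal R_{n,M}(\mathcal C)=\inf_{\text{generators}}\ \sup_{\pi'\in\mathcal C}\ \big\|\mathsf Q_{\pi'}-(\pi^\star)^{\otimes M}\big\|_{\rm TV}.$$

It is nondecreasing in $M$, since outputs can be discarded.

Define the conditional density ratios and their maxima by

$$w_X(x,y)=\frac{\pi^\star(y\mid x)}{\pi'(y\mid x)},\quad w_Y(x,y)=\frac{\pi^\star(x\mid y)}{\pi'(x\mid y)},\quad R_X=\sup w_X,\quad R_Y=\sup w_Y.$$

The *amplification index* is

$$\Lambda(\pi')=R_X+R_Y-1,\qquad \Lambda(\mathcal C)=\sup_{\pi'\in\mathcal C}\Lambda(\pi').$$

Both ratios have conditional mean one under $\pi'$, so $\Lambda\ge1$. Equality forces $\pi^\star/\pi'=f(x)=g(y)$, so it holds exactly when $(\mu,\nu)=(\mu',\nu')$. By Appendix A, $\Lambda$ is bounded and continuous on $\mathcal P_K$.

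**Remark 4.1 (Informal reason for the integer).** Perturb $\pi'$ on a thin strip $I\times\mathcal X$ with an unknown sign. One can arrange that each reference point in the strip gives evidence at most $\tau$ in favor of the positive sign. Restoring the target marginal then makes a typical target point give evidence about $R_X\tau$. A generator cannot create evidence, so it needs $R_X-1$ extra reference points in the strip, on average. It needs $R_Y-1$ more in the other coordinate. Including the original point gives $\Lambda$, so clusters of $\lceil\Lambda\rceil$ points must be used a positive fraction of the time.

### 4.2 Coarse Scaling and Its Residual

Partition $\mathcal X$ into $k=\ell^{-d}$ *coarse cells* of side $\ell$. Let $I(x)$ and $J(y)$ be the cells containing $x$ and $y$. Set

$$Q_{IJ}=\int_{I\times J}\pi'(x,y)f(x)g(y)\,dx\,dy.$$

Choose $A_I,B_J>0$ so that $A_IQ_{IJ}B_J$ has row sums $\mu(I)$ and column sums $\nu(J)$. Define

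$$\bar w(x,y)=f(x)g(y)A_{I(x)}B_{J(y)},\qquad \xi_X=\frac{\bar w}{f(x)},\qquad \xi_Y=\frac{\bar w}{g(y)}.$$

The marginals of $\pi'\bar w$ are $\mu(1+e_X)$ and $\nu(1+e_Y)$, where

$$e_X(x)=\mathbb E_{\pi'}[\xi_X\mid X=x]-1,\qquad e_Y(y)=\mathbb E_{\pi'}[\xi_Y\mid Y=y]-1.$$

**Proposition 4.2 (Second-order accuracy).** Uniformly over $\mathcal P_K$ and $\mathcal X^2$, as $\ell\to0$, we have $e_X,e_Y=O(\ell^s)$ and

$$\pi^\star=\pi'\,\bar w\,\big(1-e_X(x)-e_Y(y)+O(\ell^{2s})\big).$$

The proof is in Appendix C.1.

### 4.3 The Sampler

The residuals are corrected on *fine cells* of side $h\asymp\ell^2$. An *$x$-tuple* consists of a center $(X,Y)\sim\pi'$ and $m-1$ further pairs $(X_a,Y_a)$. Given the center, these are independent draws from $\pi'$ conditioned on the first coordinate lying in the fine cell of $X$. A *$y$-tuple* is defined symmetrically.

Choose $t_X>R_X-1$ and $t_Y>R_Y-1$ with $t_X+t_Y=m-1$. This is possible exactly when $\Lambda<m$. Give an $x$-tuple the weight

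$$W=\bar w(X,Y)\prod_{a=1}^{m-1}\Big(1-\frac{\xi_X(X,Y_a)-1}{t_X}\Big).\tag{4.1}$$

For a $y$-tuple, use $\xi_Y(X_a,Y)$ and $t_Y$ instead. The constraints on $t_X,t_Y$ make these weights positive for small $\ell$. The scalings $A_I,B_J$ are unknown, but Appendix C.2 gives bounded estimators of them with negligible bias.

**Algorithm 1: Two-scale rejection sampling**

1. **Split** the reference sample into five equal parts.
2. **Fit a pilot** histogram on the first part, and use it to choose $t_X,t_Y$.
3. **Extract** $x$-tuples from the second part and $y$-tuples from the third.
4. **Sort** the fourth part into queues by coarse $x$-cell, and the fifth by coarse $y$-cell.
5. **Repeat** until $M$ pairs have been accepted:
   - Take a new $x$-tuple with probability $t_X/(m-1)$, and otherwise a new $y$-tuple.
   - Estimate its weight from unused points in the queues.
   - Accept its center with probability proportional to the clipped estimate.

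If the pilot has an empty cell or a supply runs out, return arbitrary pairs.

## 5 Examples

The following are applications of the theorems in Section 6.

**Independent reference.** Let $\pi_0=\mu'\otimes\nu'\in\mathcal P_K$. Then $\mathcal T\pi_0=\mu\otimes\nu$, so

$$\Lambda(\pi_0)=\|\mu/\mu'\|_\infty+\|\nu/\nu'\|_\infty-1.$$

If this is not an integer, the rate on every sufficiently small neighborhood of $\pi_0$ is determined by $m=\lceil\Lambda(\pi_0)\rceil$.

**One shifted marginal.** Let $s=1$ and $d=4$. Take $\mu',\nu',\mu$ uniform and $\nu$ smooth and positive, so that $\Lambda(\pi_0)=\max\nu$. The local rates are as follows.

| $\max\nu$ | Error for one pair, up to logarithms | Number of pairs with vanishing error |
|---|---|---|
| $1$ | $0$ | all $n$ |
| in $(1,2)$ | $n^{-1/2}$ | $o(n^{2/3})$ |
| in $(2,3)$ | $n^{-3/8}$ | $o(n^{3/5})$ |
| in $(3,4)$ | $n^{-1/3}$ | $o(n^{4/7})$ |

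## 6 Theoretical Guarantees

**Assumption 6.1 (Model).** The dimension $d\ge1$, the exponent $s\in(0,1]$ and the bound $K$ are fixed. The four marginal densities on $[0,1]^d$ are fixed, known, positive and continuous. The class $\mathcal C\subset\mathcal P_K$ is fixed and nonempty.

For an integer $m\ge2$, put

$$\Delta_m(n,M)=\min\Big\{1,\ \sqrt M\,(M/n^m)^{s/((m-1)d)}\Big\}.$$

**Theorem 6.2 (Lower bound for every generator).** Under Assumption 6.1, suppose that $\mathcal C$ is open and $\Lambda(\mathcal C)>m-1$. There is $c>0$ such that, for all large $n$ and all $1\le M\le n$,

$$\mathcal R_{n,M}(\mathcal C)\ge c\,\Delta_m(n,M).$$

**Theorem 6.3 (Matching upper bound).** Under Assumption 6.1, suppose that $\Lambda(\mathcal C)<m$, and fix $\eta\in(0,1)$. There is $C<\infty$ such that, for all large $n$ and all $1\le M\le n^{1-\eta}$,

$$\mathcal R_{n,M}(\mathcal C)\le C\,\Delta_m\big(n,\max\{M,\log^5n\}\big).$$

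The proofs are in Appendices B and D.

**Corollary 6.4 (Accuracy and number of pairs).** Under Assumption 6.1, let $\mathcal C$ be open with $m-1<\Lambda(\mathcal C)<m$, and set

$$\theta_m=\frac{2sm}{2s+(m-1)d}.$$

1. Up to logarithmic factors, $\mathcal R_{n,1}(\mathcal C)$ has order $n^{-sm/((m-1)d)}$.
2. If $d>2s$, then $\mathcal R_{n,M_n}(\mathcal C)\to0$ if and only if $M_n=o(n^{\theta_m})$.
3. If $d\le2s$, then $\mathcal R_{n,M_n}(\mathcal C)\to0$ whenever $M_n\le n^{1-\eta}$ for some $\eta>0$.

*Proof.* We have $\Delta_m(n,M)=\min\{1,(M/n^{\theta_m})^{1/2+s/((m-1)d)}\}$, and $\theta_m<1$ exactly when $d>2s$. Apply the two theorems, using monotonicity for $M>n$. ∎

**Consequence for path-wise tilting.** Take $s=1$, an open class $\mathcal C$, any $(\mu,\nu)\ne(\mu',\nu')$, and $m=\lceil\Lambda(\mathcal C)\rceil$. Every implementation of TACO from $n$ reference pairs is a generator. The law of its output pair therefore has worst-case TV error at least $c\,n^{-m/((m-1)d)}$, whatever the step size, marginal path or network. The bound $C\delta$ of [1, Theorem 6.2] cannot extend to a sample-based implementation below this level. Our hard instances all have the same marginals, so regularity of the marginal path does not exclude them.

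## 7 Conclusion

For known marginals and bounded Hölder log-densities, we have found the minimax rate of generative cost transfer, away from integer values of the amplification index and for $M\le n^{1-\eta}$. The rate is set by the finest scale at which the reference sample contains $M$ clusters of $\lceil\Lambda\rceil$ points. The obstruction is present even though the two couplings have the same support and a bounded density ratio.

**Discussion: Limitations.** When $\Lambda(\mathcal C)$ equals an integer $m\ge2$, we obtain only the lower bound for $m$ and the upper bound for $m+1$. The upper bound uses exact knowledge of the marginals. Constants depend on $K$ and $d$, so vanishing regularization is not covered. We do not treat $s>1$ or Wasserstein loss. Finally, our criterion averages over the reference sample, and the upper bound does not assert that the density $\pi^\star$ can be estimated at these rates.

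## Appendix A. Conventions and Stability of Scaling

Constants $c,C>0$ may change from line to line. They do not depend on $n$, $M$ or the unknown reference. Error terms are uniform in space, and $o(1)$ refers to $n\to\infty$. Auxiliary notation is local to each appendix.

The next lemma is standard; compare [1, Appendix F].

**Lemma A.1 (Stability).** Suppose that $\|\log P\|_\infty\le b$ and that the marginals of $P$ lie within factors $e^{\pm t}$ of $\mu$ and $\nu$. Then $\|\log(\mathcal TP/P)\|_\infty\le C_b\,t$.

*Proof.* The first marginal equation gives

$$\big|\varphi(x)+\log\mathbb E_P[e^{\psi(Y)}\mid X=x]\big|\le t.$$

For a kernel with $\|\log P\|_\infty\le b$, Birkhoff's theorem [15] bounds the oscillation of this logarithm by $\rho\operatorname{osc}\psi$, where $\rho=\tanh b<1$. Thus $\operatorname{osc}\varphi\le2t+\rho\operatorname{osc}\psi$, and symmetrically. It follows that $\varphi(x)+\psi(y)$ has oscillation at most $4t/(1-\rho)$. Comparing the total masses of $P$ and $\mathcal TP$ shows that its infimum is at most $t$ and its supremum is at least $-t$. ∎

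We use three consequences.

- The function $\log\pi^\star$ is bounded uniformly over $\mathcal P_K$.
- If $\pi'\in\mathcal P_K$ and $\|\log(P/\pi')\|_\infty\le t\le1$, then $\|\log(\mathcal TP/\pi^\star)\|_\infty\le Ct$. To see this, apply the lemma to $P\pi^\star/\pi'$, which is a rescaling of $P$. In particular, $R_X$ and $R_Y$ are continuous.
- The lemma applies to positive matrices, viewed as piecewise constant kernels with piecewise constant target marginals.

## Appendix B. Proof of the Lower Bound

We place independent signs on strips and cells. We then compare the information about these signs carried by true target samples with the information available to a generator.

### B.1 One-Sided Perturbations

Choose $\pi_0\in\mathcal C$ and $\sigma>0$ with $\Lambda(\pi_0)=m-1+5\sigma$. In this appendix, $w_X,w_Y,R_X,R_Y$ refer to $\pi_0$. By continuity, there are cubes $U,U^\circ,V,V^\circ\subset\mathcal X$ of a common side length, with $U\cap U^\circ=V\cap V^\circ=\emptyset$, such that

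$$w_X\ge R_X-\sigma\ \text{ on }U\times V^\circ,\qquad w_Y\ge R_Y-\sigma\ \text{ on }U^\circ\times V.\tag{B.1}$$

Let $p$ and $q$ be smooth probability densities supported in $U^\circ$ and $V^\circ$. Let $\Gamma\ge1$ bound $p(x)/\pi_0(x\mid y)$ and $q(y)/\pi_0(y\mid x)$. Fix a smooth function $\chi$, compactly supported in $(0,1)^d$, such that

$$\int\chi=0,\qquad -1/\Gamma\le\chi\le1,\qquad \chi=1\text{ on some subcube}.$$

Let $\kappa\in(0,1)$ be a small constant, to be chosen last. Until then, no constant depends on $\kappa$. Let $h$ be the largest number such that the side of $U$ is an integer multiple of $h$ and

$$nh^d\le\kappa\,(M/n)^{1/(m-1)}.\tag{B.2}$$

Tile $U$ by cubes $I$ and $V$ by cubes $J$ of side $h$, with centers $x_I$ and $y_J$. Let $\chi_I,\chi_J$ be the copies of $\chi$ on these cubes. For indices $v$ of the three kinds $I$, $J$ and $IJ$, define

$$\begin{aligned}
D_I&=\chi_I(x)\,[\pi_0(x_I,y)-\mu'(x_I)q(y)],& S_I&=I\times\mathcal X,\\
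D_J&=\chi_J(y)\,[\pi_0(x,y_J)-\nu'(y_J)p(x)],& S_J&=\mathcal X\times J,\\
D_{IJ}&=\chi_I(x)\chi_J(y)\,\pi_0(x_I,y_J),& S_{IJ}&=I\times J.
\end{aligned}$$

Each $D_v$ is supported in $S_v$, and both of its marginals vanish. For independent uniform signs $\omega_v$, set

$$\pi_\omega=\pi_0+\tau\sum_v\omega_vD_v,\qquad \tau=\min\{c_0h^s,\ M^{-1/2}\}.$$

Within each kind the supports are disjoint. The sum therefore has supremum norm at most $C$ and Hölder seminorm at most $Ch^{-s}$. Hence $\|\log(\pi_\omega/\pi_0)\|_s\le Cc_0$ and $\|\log(\pi_\omega/\pi_0)\|_\infty\le C\tau$. Fix $c_0$ small. Then every $\pi_\omega$ belongs to $\mathcal C$ for large $n$.

Put $r_v=D_v/\pi_0$. On the respective sets $S_v$,

$$r_I=\chi_I(x)\Big(1-\frac{q(y)}{\pi_0(y\mid x)}\Big)+O(h^s),\qquad r_{IJ}=\chi_I(x)\chi_J(y)+O(h^s),\tag{B.3}$$

and symmetrically for $r_J$. The bounds on $\chi$ give the one-sided estimate

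$$-C\le r_v\le1+o(1).\tag{B.4}$$

Fix all signs except $\omega_v$, and let $\pi_\pm$ be the references with $\omega_v=\pm1$. Then

$$\tfrac12\log(\pi_+/\pi_-)=\big(\tau r_v+O(\tau^2)\big)\mathbf 1_{S_v}.\tag{B.5}$$

### B.2 Posterior Biases

Fix a generator, and consider two experiments with the same prior on $\omega$.

- Under $\mathbb P$, the outputs are $M$ independent draws from $\mathcal T\pi_\omega$. The *observation* is the list of outputs.
- Under $\mathbb Q$, the generator produces the outputs from $n$ independent draws from $\pi_\omega$. The *observation* consists of both the reference sample and the outputs.

In either experiment, define

$$b_v=\mathbb E[\omega_v\mid\text{observation},\ (\omega_u)_{u\ne v}].$$

By Bayes' formula, $b_v$ is the hyperbolic tangent of half the log-likelihood ratio between $\omega_v=1$ and $\omega_v=-1$. Under $\mathbb Q$, only the reference sample contributes to this ratio.

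Call an output $(x,y)$ *good* if, for some $I$ and $J$, we have $\chi_I(x)=\chi_J(y)=1$ and no other output lies in $S_I\cup S_J$. Let $G$ be the number of good outputs. Distinct good outputs have distinct $I$ and distinct $J$. For each good output, set

$$\lambda_I=\lambda_J=1,\qquad\lambda_{IJ}=m.$$

Set all other $\lambda_v$ to zero. These coefficients depend only on the outputs.

**Lemma B.1 (True samples).** For small $\kappa$ and large $n$, the following hold under $\mathbb P$:

$$\sum_v\lambda_vb_v\ge(2m+2\sigma)\tau G,\qquad |b_v|\le C\tau\ \text{ if }\lambda_v\ne0,\qquad \mathbb E_{\mathbb P}G\ge c_1M.$$

*Proof.* We first compute the effect of flipping $\omega_I$. Write $\pi_\pm^\star=\mathcal T\pi_\pm$, and consider

$$P=\pi_-^\star\cdot\frac{\pi_+/\pi_-}{\mathbb E_{\pi_-^\star}[\pi_+/\pi_-\mid X=x]}.$$

This is a rescaling of $\pi_+$ with first marginal $\mu$. It differs from $\pi_-^\star$ only on $S_I$, and there by a factor $1+O(\tau)$. Its second marginal is therefore $\nu(1+O(\tau h^d))$, and Lemma A.1 gives $\pi_+^\star=Pe^{O(\tau h^d)}$.

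Also $\pi_-^\star=\pi_0^\star(1+O(\tau))$, where $\pi_0^\star=\mathcal T\pi_0$. Using (B.5), we obtain

$$\tfrac12\log\frac{\pi_+^\star}{\pi_-^\star}=\Big(\tau r_I-\tau\,\mathbb E_{\pi_0^\star}[r_I\mid X=x]+O(\tau^2)\Big)\mathbf 1_{S_I}+O(\tau h^d).$$

At a good output in $S_I$, we have $\chi_I(x)=1$ and $q(y)=0$. By (B.3), the right side then equals

$$\tau\int q(y')\,w_X(x,y')\,dy'+o(\tau).$$

All other outputs lie outside $S_I$. Together they contribute $O(\tau Mh^d)=O(\kappa\tau)$, by (B.2). Thus $|b_I|\le C\tau$, and (B.1) gives

$$b_I\ge\tau\big(R_X-\sigma-C\kappa-o(1)\big).$$

The same argument applies to $b_J$, with $R_Y$ in place of $R_X$.

For $v=IJ$, take $P=\pi_-^\star\pi_+/\pi_-$. Both of its marginals have relative error $O(\tau h^d)$. Lemma A.1 gives $\pi_+^\star/\pi_-^\star=(\pi_+/\pi_-)e^{O(\tau h^d)}$, and hence $b_{IJ}=\tau(1+O(\kappa)+o(1))$.

Since $R_X+R_Y=m+5\sigma$, each good output satisfies

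$$b_I+b_J+mb_{IJ}\ge\tau\big(2m+3\sigma-C\kappa-o(1)\big)\ge(2m+2\sigma)\tau.$$

Finally, the set where $\chi_I(x)=\chi_J(y)=1$ for some $I,J$ has volume bounded below independently of $h$. The target density is also bounded below. Given an output in this set, another output enters its two strips with probability at most $CMh^d\le C\kappa\le1/2$. This proves the last claim. ∎

**Lemma B.2 (Generated samples).** Let $N_v$ be the number of reference points in $S_v$. For large $n$, there is a function $\Xi\ge0$ of the reference sample, with $\mathbb E_{\mathbb Q}\Xi\le C\kappa M$, such that under $\mathbb Q$

$$|b_v|\le C\tau N_v,\qquad\sum_v\lambda_vN_v\le2mG+C\Xi,\qquad\sum_v\lambda_vb_v\le(2m+\sigma)\tau G+C\tau\Xi.$$

*Proof.* By (B.4) and (B.5), $|b_v|\le C\tau N_v$ and $b_v\le(1+o(1))\tau N_v$. It remains to construct $\Xi$ and prove the middle inequality.

A *cluster* is a reference point, called its center, together with a set of $m-1$ other reference points, each sharing a strip $S_I$ or $S_J$ with the center. A *double* is a pair of reference points in the same $S_{IJ}$. Let $\Xi$ be the total number of clusters and doubles. By (B.2),

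$$\mathbb E_{\mathbb Q}\Xi\le Cn(nh^d)^{m-1}+C(nh^d)^2\le C\kappa M.$$

Consider a good output in $I\times J$. Let $\Xi_{IJ}$ count the clusters centered in $S_I\cup S_J$ and the doubles in $S_{IJ}$. We claim that

$$N_I+N_J+mN_{IJ}\le2m+C\,\Xi_{IJ}.\tag{B.6}$$

If $N_I\ge m$, then every point of $S_I$ is the center of a cluster. Hence $N_I\le\max\{m-1,\Xi_{IJ}\}$, and likewise for $N_J$. Since $N_{IJ}\le N_I$, this proves (B.6) when $\Xi_{IJ}\ge1$.

Now suppose that $\Xi_{IJ}=0$. Then $N_{IJ}\le1$, and there are two cases.

- If $N_{IJ}=0$, the left side of (B.6) is at most $2m-2$.
- If $N_{IJ}=1$, the point in $S_{IJ}$ shares a strip with $N_I+N_J-2$ others. It is not the center of a cluster, so $N_I+N_J\le m$. The left side is then at most $2m$.

Sum (B.6) over the good outputs. Each cluster or double is counted at most twice. ∎

### B.3 From Biases to Total Variation

A Riesz product converts the gap between the two lemmas into a bounded test.

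**Lemma B.3.** Let $\omega_1,\dots,\omega_r$ be random signs with any joint law. Suppose that $b_v=\mathbb E[\omega_v\mid(\omega_u)_{u\ne v}]$ satisfies $|b_v|\le\bar b_v$ for constants $\bar b_v$. Let $a_v\ge0$ satisfy $t^2:=\sum_va_v^2\le1$. Put

$$\beta=\sum_va_v\bar b_v,\qquad F=\prod_v(1+\mathrm i\,a_v\omega_v).$$

Then $|F|\le2$, and

$$\Big|\mathbb E\operatorname{Im}F-\sum_va_v\mathbb Eb_v\Big|\le\beta\min\big\{3,\sqrt{2t^2+4\beta}\big\}.$$

*Proof.* Let $F_j$ be the product of the first $j$ factors. Then $|F_j|^2\le e^{t^2}\le1+2t^2$, so $|F_j|\le2$. Since $F_{v-1}$ does not involve $\omega_v$, telescoping gives

$$\mathbb EF_j-1=\mathrm i\sum_{v\le j}a_v\,\mathbb E[b_vF_{v-1}].$$

Hence $|\mathbb EF_j-1|\le2\beta$, and

$$\mathbb E|F_j-1|^2=\mathbb E|F_j|^2-1-2\operatorname{Re}(\mathbb EF_j-1)\le2t^2+4\beta.$$

Take $j=r$ in the telescoping identity and replace each $F_{v-1}$ by $1$. The error is at most $\beta\max_j\mathbb E|F_j-1|$, which gives the claim. ∎

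**Proof of Theorem 6.2.** Put $\alpha=\kappa/\sqrt M$ and $a_v=\alpha\lambda_v$. Then $t^2\le(m^2+2)\kappa^2$ and $\alpha\tau M\le\kappa$. We apply Lemma B.3 conditionally on the observation.

Under $\mathbb P$, Lemma B.1 gives $\beta\le C\alpha\tau M\le C\kappa$. Therefore

$$\mathbb E_{\mathbb P}\operatorname{Im}F\ge\alpha\tau\big[(2m+2\sigma)\mathbb E_{\mathbb P}G-C\sqrt\kappa\,M\big].$$

Under $\mathbb Q$, Lemma B.2 gives $\beta\le C\alpha\tau(M+\Xi)$. The error in Lemma B.3 is at most $C\alpha\tau\sqrt\kappa\,M$ when $\Xi\le M$, and at most $C\alpha\tau\Xi$ otherwise. Therefore

$$\mathbb E_{\mathbb Q}\operatorname{Im}F\le\alpha\tau\big[(2m+\sigma)\mathbb E_{\mathbb Q}G+C\sqrt\kappa\,M\big].$$

Let $D$ be the TV distance between the two joint laws of $(\omega,\text{outputs})$. It equals the generator's error averaged over $\omega$, so it is at most the worst-case error on $\mathcal C$. Both $F$ and $G$ are functions of $(\omega,\text{outputs})$. In particular, $\mathbb E_{\mathbb Q}G\le\mathbb E_{\mathbb P}G+MD$. Subtracting the two displays yields

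$$4D\ge\kappa\sqrt M\,\tau\,\big[\sigma c_1-(2m+\sigma)D-C\sqrt\kappa\big].$$

Choose $\kappa$ small enough for the preceding lemmas and so that $C\sqrt\kappa\le\sigma c_1/4$. Then either $(2m+\sigma)D\ge\sigma c_1/4$, or $D\ge\kappa\sigma c_1\sqrt M\tau/8$. The choice of $h$ gives $\sqrt M\tau\ge c\Delta_m(n,M)$. In both cases $D\ge c\Delta_m(n,M)$. ∎

## Appendix C. Analysis of the Coarse Scaling

### C.1 Proof of Proposition 4.2

We have $Q_{IJ}\asymp k^{-2}$ and $\mu(I),\nu(J)\asymp k^{-1}$. Lemma A.1 therefore gives $A_IB_J\asymp1$.

The row constraints say that $\int_Ie_X\,d\mu=0$ for every coarse cell $I$. On such a cell, $\xi_X(x,y)$ does not depend on $x$, and $\pi'(y\mid x)$ varies with $x$ by a factor $1+O(\ell^s)$. So $e_X$ has oscillation $O(\ell^s)$ on $I$, and hence $e_X=O(\ell^s)$. The same holds for $e_Y$.

Let $\bar P=\pi'\bar w$. For fixed $x$, the function

$$y\mapsto\frac{\bar P(x,y)}{\nu(y)}=\pi'(x\mid y)\,f(x)\,A_{I(x)}B_{J(y)}$$

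has oscillation $O(\ell^s)$ on each cell $J$. Since $\int_Je_Y\,d\nu=0$, it follows that

$$\int\bar P(x,y)\,e_Y(y)\,dy=O(\ell^{2s}).$$

The function $P=\bar P(1-e_X)(1-e_Y)$ is a rescaling of $\pi'$. Its first marginal is

$$(1-e_X)\big[\mu(1+e_X)+O(\ell^{2s})\big]=\mu\,(1+O(\ell^{2s})),$$

and symmetrically for the second. Lemma A.1 gives $\pi^\star=P(1+O(\ell^{2s}))$. ∎

### C.2 Nearly Unbiased Estimates of the Scalings

There are $2k$ indices, one for each row $I$ and each column $J$. A *request* at $I$ returns a fresh draw from $\pi'(\cdot\mid X\in I)$. A request at $J$ returns a fresh draw from $\pi'(\cdot\mid Y\in J)$.

**Lemma C.1 (Local estimator).** Fix $\gamma>0$. Suppose that a known density $\hat\pi$ satisfies $\|\log(\hat\pi/\pi')\|_\infty\le\zeta$, with $\zeta=O(n^{-\gamma})$. For large $n$, there is a normalization with $A_I,B_J\asymp1$ in which each $A_I$ and each $B_J$ has an estimator with these properties.

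1. It is bounded by $C$ in absolute value, and its bias is $O(n^{-2})$.
2. It makes at most $C$ requests.
3. The expected number of requests at any given index other than its own is at most $C/k$.

*Proof.* **The equation.** Form $\hat Q$ from $\hat\pi$ as $Q$ is formed from $\pi'$. Scale it to $\hat P_{IJ}=\hat A_I\hat Q_{IJ}\hat B_J$ with margins $\mu(I),\nu(J)$ and with $\hat A_I,\hat B_J\asymp1$. Write

$$A_I=\hat A_I(1+u_I^\star),\qquad B_J=\hat B_J(1+v_J^\star),$$

normalized by $\sum_J\nu(J)v_J^\star=0$. Lemma A.1 gives $(1+u_I^\star)(1+v_J^\star)=1+O(\zeta)$. Averaging over $J$ shows that $z^\star=(u^\star,v^\star)$ satisfies $\|z^\star\|_\infty=O(\zeta)$.

For $z=(u,v)$, define

$$\Phi(z)_I=\frac{\hat A_I(1+u_I)}{\mu(I)}\sum_JQ_{IJ}\hat B_J(1+v_J)-1,$$

and define $\Phi(z)_J$ symmetrically. Then $\Phi(z^\star)=0$, and for every $z$,

$$\sum_I\mu(I)\Phi(z)_I=\sum_J\nu(J)\Phi(z)_J.\tag{C.1}$$

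Let $T_{IJ}=\hat P_{IJ}/\mu(I)$ and $S_{JI}=\hat P_{IJ}/\nu(J)$. Let $E_{IJ}=\hat A_IQ_{IJ}\hat B_J-\hat P_{IJ}=O(\zeta/k^2)$. Then $\Phi(z)=Lz+H(z)$, where $Lz=(u+Tv,\ v+Su)$ and

$$H(z)_I=\frac1{\mu(I)}\sum_J\big[E_{IJ}(1+u_I)(1+v_J)+\hat P_{IJ}u_Iv_J\big],$$

with the symmetric formula for columns. On the ball $\|z\|_\infty\le2\|z^\star\|_\infty$, the map $H$ is $O(\zeta)$-Lipschitz in the supremum norm.

**Inverting the linear part.** The Markov matrix $ST$ has entries of order $1/k$ and stationary law $(\nu(J))_J$. Let $\Pi$ be the matrix whose rows all equal this law. By Doeblin's bound, the rows of $(ST)^{j-1}-\Pi$ have $\ell^1$ norm at most $2\rho^{j-1}$, for a constant $\rho<1$. Multiplying by $ST$ shows that $(ST)^j-\Pi$ has entries $O(\rho^{j-1}/k)$. Hence

$$Z=(\mathrm{Id}-ST+\Pi)^{-1}=\mathrm{Id}+\sum_{j\ge1}\big((ST)^j-\Pi\big)$$

differs from the identity by entries $O(1/k)$.

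Define a known linear map $\mathcal G$ by $\mathcal G(a,b)=(a-Tv,\ v)$, where $v=Z(b-Sa)$. The entries of $\mathcal G-\mathrm{Id}$ are $O(1/k)$. Substitution shows that $\mathcal GLz=z$ on the subspace $\{\Pi v=0\}$. By (C.1), $\mathcal G\Phi(z)$ always lies in this subspace.

**Iteration.** Put $z^0=0$ and $z^{j+1}=z^j-\mathcal G\Phi(z^j)$. Then

$$z^{j+1}-z^\star=-\mathcal G\big(H(z^j)-H(z^\star)\big).$$

By induction, $\|z^j-z^\star\|_\infty\le(C\zeta)^{j+1}$. After $j_0=\lceil2/\gamma\rceil$ steps, the error is $O(n^{-2})$.

**Randomization.** We construct unbiased estimators of the coordinates of $z^j$ by recursion on $j$. The key identity is

$$\Phi(z^j)_I=\frac{\hat A_I\,\mu'(I)}{\mu(I)}\,(1+u_I^j)\ \mathbb E_{\pi'}\big[f(X)g(Y)\hat B_{J(Y)}(1+v^j_{J(Y)})\mid X\in I\big]-1.$$

Make one request at $I$, and substitute independent estimators of $u_I^j$ and $v^j_{J(Y)}$. The result is an unbiased estimator of $\Phi(z^j)_I$. Columns are treated in the same way.

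For an index $a$, and $b$ uniform on the $2k$ indices,

$$z_a^{j+1}=z_a^j-\Phi(z^j)_a-\mathbb E_b\big[2k\,(\mathcal G-\mathrm{Id})_{ab}\,\Phi(z^j)_b\big].$$

Draw one $b$ and estimate the three terms.

All coefficients are bounded, and the recursion has bounded branching and depth $j_0$. This proves properties 1 and 2. Each index visited is either inherited from the calling step or drawn from a law whose atoms are at most $C/k$. This proves property 3. ∎

## Appendix D. Global Error Analysis of the Sampler

By discarding outputs, we may assume that $\log^5n\le M\le n^{1-\eta}$. Let $N=\lceil C_0M\rceil$, where $C_0$ is chosen below. Choose $h$ and $\ell$, both reciprocals of integers, with

$$h_0\le h\le2h_0,\qquad h_0^d=C_1(M/n^m)^{1/(m-1)},\qquad\sqrt h\le\ell\le2\sqrt h.$$

Here $C_1\ge1$ is a constant chosen after $C_0$. These choices give

$$nh^d\le Cn^{-\eta/(m-1)},\qquad h^s\ge h^d\ge M/n^2,\qquad n/k\ge\sqrt M\ge\log^{5/2}n.\tag{D.1}$$

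### D.1 Extracting Independent Tuples

**Lemma D.1.** If $C_1$ is large enough, then $\lfloor n/5\rfloor$ reference pairs can be converted into $N$ tuples whose joint law is within $O(n^{-2})$ in TV of that of $N$ independent $x$-tuples. The same holds for $y$-tuples.

*Proof.* Use a Poisson number of the pairs, with mean $n/10$. Enough pairs are available except with probability $e^{-cn}$.

In this proof, $I$ denotes a fine $x$-cell. The cell counts $Z_I$ are independent Poisson variables with known means $p_I=n\mu'(I)/10$. By (D.1), $p_I\le1$ for large $n$.

Let $Z_I'$ be Poisson with mean $q_I=2N\mu'(I)$, and put $j_1=\lceil5(m-1)/\eta\rceil$. Since $\mu'(I)\asymp h^d$, a large $C_1$ ensures that

$$q_I\le\frac{p_I^m}{e\,(mj_1)^m}.$$

For $1\le j\le j_1$, it follows that

$$\Pr(Z_I'\ge j)\le q_I^j\le e^{-p_I}\frac{p_I^{mj}}{(mj)!}\le\Pr(Z_I\ge mj).$$

By quantile coupling, we can therefore generate $Z_I'$ from $Z_I$ so that $m\min\{Z_I',j_1\}\le Z_I$. We do this independently across cells, using only the counts. By (D.1), the probability that some $Z_I'$ exceeds $j_1$ is at most $h^{-d}\max_Ip_I^{j_1}=O(n^{-3})$.

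Given the counts, the points in cell $I$ are independent draws from $\pi'(\cdot\mid X\in I)$. For the analysis, extend each cell's list by further independent draws. Group the first $mZ_I'$ points into $Z_I'$ tuples, and put all tuples in random order.

By Poisson splitting, the result is a Poisson number, with mean $2N$, of independent $x$-tuples. There are at least $N$ of them except with probability $e^{-cN}$. No added point is used unless some $Z_I'>j_1$. ∎

### D.2 Proof of Theorem 6.3

**The pilot.** Let $\hat\pi$ be the histogram with $\lceil n^{1/(4d)}\rceil$ bins along each of the $2d$ axes. Each cell has expected count at least $c\sqrt n$. By Chernoff's bound, all relative sampling errors are at most $n^{-1/8}$, except with probability $O(n^{-2})$. The relative bias is $O(n^{-s/(4d)})$. So the hypothesis of Lemma C.1 holds with $\gamma=s/(8d)$. We condition on such a pilot.

Put $\hat R_X=\sup\mathcal T\hat\pi/(\hat\pi f)$ and $\hat R_Y=\sup\mathcal T\hat\pi/(\hat\pi g)$. By Appendix A, these equal $R_X+o(1)$ and $R_Y+o(1)$. With $\hat\Lambda=\hat R_X+\hat R_Y-1$, set

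$$t_X=\hat R_X-1+\frac{m-\hat\Lambda}2,\qquad t_Y=\hat R_Y-1+\frac{m-\hat\Lambda}2.$$

Then $t_X+t_Y=m-1$.

**The weights are positive.** Let $\sigma=(m-\Lambda(\mathcal C))/4>0$. Proposition 4.2 gives $\xi_X=w_X(1+O(\ell^s))\le R_X+o(1)$. For large $n$, we therefore have $t_X\ge\sigma$ and $t_X+1-\xi_X\ge\sigma$. The same holds for $Y$. Each factor of the product in (4.1) thus lies in $[\sigma/(m-1),\,1+1/\sigma]$. Hence

$$c_W\le W\le C_W$$

for positive constants that do not depend on $C_0$ or $C_1$.

**The weights have the right mean.** Given the center $(x,y)$ of an $x$-tuple, the $Y_a$ are independent, each with density $\pi'(\cdot\mid x)(1+O(h^s))$. The conditional mean of $W$ is

$$\bar w\Big(1-\frac{e_X(x)+O(h^s)}{t_X}\Big)^{m-1}=\bar w\Big(1-\frac{m-1}{t_X}\,e_X(x)+O(h^s)\Big),$$

because $e_X^2=O(\ell^{2s})=O(h^s)$. The center has law $\pi'$ for both types of tuple. Averaging the types with probabilities $t_X/(m-1)$ and $t_Y/(m-1)$, and applying Proposition 4.2, gives

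$$\mathbb E[W\mid\text{center}]=\bar w\,\big(1-e_X-e_Y+O(h^s)\big)=\frac{\pi^\star}{\pi'}\big(1+O(h^s)\big).\tag{D.2}$$

**Acceptance.** Consider first an ideal run, with unlimited independent tuples and unlimited queues.

Formula (4.1) contains $2m$ occurrences of entries of $A$ or $B$, and it is affine in each occurrence. Replace them by independent estimators from Lemma C.1. Given the tuple, the result is bounded and has mean $W+O(n^{-2})$.

Average $\lceil C\log n\rceil$ independent copies, and clip the average to $[0,2C_W]$. Since $c_W\le W\le C_W$, Hoeffding's inequality shows that clipping occurs with probability $O(n^{-2})$ when $C$ is large. The clipped value $\widetilde W$ therefore still has conditional mean $W+O(n^{-2})$. Accept the center with probability $\widetilde W/(2C_W)$.

The trials are independent and identically distributed. By (D.2) and $n^{-2}\le h^s$, the accepted pairs are independent with a common density $\tilde\pi=\pi^\star(1+O(h^s))$. Thus $\mathrm{KL}(\tilde\pi\,\|\,\pi^\star)\le\chi^2(\tilde\pi\,\|\,\pi^\star)=O(h^{2s})$. Pinsker's inequality gives

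$$\big\|\tilde\pi^{\otimes M}-(\pi^\star)^{\otimes M}\big\|_{\rm TV}\le C\sqrt M\,h^s.\tag{D.3}$$

Each trial is accepted with probability at least $c_W/(4C_W)$. Take $C_0=8C_W/c_W$. Then $N$ trials yield $M$ acceptances except with probability $e^{-cM}$.

**The supplies suffice.** Lemma D.1 provides $N$ tuples of each type, at a TV cost of $O(n^{-2})$.

Each trial makes at most $C\log n$ requests. Every coordinate of a tuple has a bounded density, so it falls in a given coarse cell with probability at most $C/k$. Together with Lemma C.1, this shows that a trial makes at most $C(\log n)/k$ requests to a given queue in expectation.

Apply Chernoff's bound to the independent trials, and take a union bound over the $2k$ queues. Except with probability $O(n^{-2})$, every queue receives at most

$$C\log n\,\big(N/k+\log n\big)=o(n/k)$$

requests. The last equality uses (D.1) and $M\le n^{1-\eta}$.

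By (D.1) and Chernoff's bound again, every actual queue holds at least $cn/k$ points except with probability $O(n^{-2})$. Given their lengths, the queues contain independent draws from the required conditional laws. Extending them by independent draws couples the actual run with the ideal one, and the two runs agree except with probability $O(n^{-2})$.

Together with (D.3), the total error is at most $C\sqrt M\,h^s+Cn^{-2}$, uniformly over $\mathcal C$. It is also at most one. Since $n^{-2}\le h^s\asymp(M/n^m)^{s/((m-1)d)}$, the theorem follows. ∎
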